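# Worst-Case Optimal Intermediate Teachers for Distillation across a Logit-Scale Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Intermediate teachers are a common remedy when a student learns poorly from a much stronger teacher. We ask how many are needed and which ones are best. We take the worst case over all smooth students with a linear head and at least four logit dimensions. A deterministic rule picks each teacher from the student's past outputs, and each stage runs gradient flow to convergence. The gap is the ratio $G>1$ of the teacher's logit scale to the student's.

For least-squares logit matching we solve this problem exactly. With $n$ teachers, the student can be guaranteed to keep a fraction $\bigl(1-(1-G^{-1/n})^2\bigr)^n$ of its initial alignment with the teacher, and no more. Logit interpolation with a fixed anchor and a geometric schedule is optimal. The rule of Temporally Adaptive Interpolated Distillation (TAID), which anchors at the current student, guarantees only $\Theta(G^{-2/3})$ under its best schedule. For the softmax KL loss, a fixed teacher and a perfectly aligned initial student, the optimal worst-case loss is $\Theta(\min\{1,\log^2G/n\})$ for $G\ge4$.

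We also give two polynomial-time guarantees, for linear heads with zero initial output and polynomially bounded smoothness. In least squares, gradient descent on interpolated teachers matches every bounded-norm predictor of the student's tangent model. In KL, TAID with long enough stages fits every teacher with positive probabilities to any accuracy, if the initial tangent kernel is nonsingular. Neither result assumes lazy training.

## 1 Introduction

**A stronger teacher can produce a worse student.** Knowledge distillation (KD) trains a student to imitate the predictions of a teacher. The benefit often shrinks as the teacher grows, an effect known as the curse of capacity gap (Cho & Hariharan, 2019; Mirzadeh et al., 2020). One proposed cause is that strong teachers have much larger logits than their students (Guo et al., 2020).

**Intermediate teachers are the usual remedy.** Mirzadeh et al. (2020) insert assistant networks, and Jafari et al. (2021) scale up the teacher's logits gradually. TAID (Shing et al., 2025) interpolates between the logits of the current student and those of the teacher. These methods change the route by which a nonconvex student is trained.

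**What does the route guarantee?** Shing et al. prove that TAID avoids collapse in a kernel regression model. Each stage of that model is solved globally, so it cannot show how a moving target helps a student that may get stuck. It also leaves open how many teachers to use, whether to interpolate logits, and whether to look at the student.

**A worst-case answer.** We treat the choice of teachers as a game against an unknown student with a linear head. Our contributions are as follows.

- We find the exact value of this game in least squares (Theorem 4.1). Geometric logit interpolation is optimal among all deterministic adaptive rules. Keeping a constant fraction of the student's alignment across a gap $G$ takes order $\log^2G$ teachers.
- We find the exponent of TAID in the same game (Theorem 4.2). It improves the guarantee of direct distillation from order $G^{-1}$ to order $G^{-2/3}$. No schedule or number of stages improves it further.
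- We prove the $\log^2G$ law for the softmax KL loss, for a fixed teacher and an aligned initial student (Theorem 4.3).
- For heads with zero initial output and polynomially bounded smoothness, we obtain polynomial-time guarantees for gradient descent (Theorems 4.4 and 4.5). Direct distillation can fail under the same hypotheses.

## 2 Preliminaries

**Problem setting.** Fix $N$ training contexts. Their logits, centered within each context, form a Euclidean space $\mathcal Z$ with norm $|\cdot|$. The teacher has logits $b+y$, and the student has logits $b+f(\theta)$. The base logits $b$ are frozen, and $b=0$ for an ordinary network. The student has a *linear head*:
$$f(\theta)=B(\phi)W,\qquad \theta=(W,\phi).$$
The feature map $B$ is arbitrary apart from smoothness. Both $W$ and $\phi$ are trained.

**Distillation losses.** The loss toward a target $\bar z$ is
$$\ell(z,\bar z)=A(z)-A(\bar z)-\langle\nabla A(\bar z),z-\bar z\rangle .$$
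The choice $A(z)=|z|^2/2$ gives least squares, the proxy used by Shing et al. The choice $A(z)=\sum_i\log\sum_c e^{b_{ic}+z_{ic}}$ gives the KL divergence from target to student, summed over contexts. In both cases the Hessian $F=\nabla^2A$ satisfies $0\prec F\preceq I$ on $\mathcal Z$.

**Existing approaches.** Training has $n$ stages. Stage $j$ starts from the previous weights, trains toward a target $\bar z_j$, and ends with output $z_j$. The last target is $\bar z_n=y$. Direct distillation is the case $n=1$. TAID uses
$$\bar z_j=(1-t_j)z_{j-1}+t_jy,\qquad t_j\in[0,1],\quad t_n=1. \tag{1}$$
Shing et al. also analyze TAID in this staged form. Their experiments refresh the target after every gradient step.

**Alignment and gap.** The *alignment* of an output is $\operatorname{al}(z)=\langle z,y\rangle^2/(|z|^2|y|^2)$, with $\operatorname{al}(0)=0$. For a nonzero initial output $z_0$, put
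$$a=\operatorname{al}(z_0),\qquad G=\frac{\langle z_0,y\rangle}{|z_0|^2}.$$
Thus $G$ is the factor by which the student's logits must grow to fit the teacher best. Sharpening the teacher increases $G$ and leaves $a$ unchanged. In least squares, a converged last stage has relative squared error $1-\operatorname{al}(z_n)$.

## 3 Method: geometric interpolation

**Definition 3.1 (Geometric interpolation).** The targets are
$$\bar z_j=s_jy,\qquad s_j=G^{\,j/n-1},\qquad j=1,\dots,n.$$

Let $p$ be the teacher distribution and $q_b$ the base distribution. The $j$-th intermediate teacher is proportional to $q_b^{1-s_j}p^{s_j}$. This is the logit interpolation of TAID with the anchor fixed at the base. For $b=0$ it is the path of Jafari et al. (2021), with geometric spacing.

A linear head can always rescale its output. So in least squares, the residual at the end of a stage is orthogonal to the output. Enlarging the target by a factor $1+\lambda$ then costs only order $\lambda^2$ in alignment, whatever the features do. Crossing the gap in $n$ stages takes $\lambda\approx\log G/n$, for a total cost of about $\log^2G/n$.

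An anchor at the current student copies each error into the next target. Errors can then add up at first order.

## 4 Theoretical analysis

The first three results use the following model. A deterministic rule sees the outputs of earlier stages, and each stage runs gradient flow to convergence. We take the worst case over smooth students with a linear head, and assume $\dim\mathcal Z\ge4$.

**Theorem 4.1 (Optimal intermediate teachers, informally).** *In least squares with $G>1$, the largest final alignment that $n$ teachers can guarantee is*
$$a\,\bigl(1-(1-G^{-1/n})^2\bigr)^n .$$
*Geometric interpolation attains it, and no other first teacher is optimal.*

For fixed $n$ and large $G$, this is about $2^na/G$. A sharp teacher can therefore erase almost all of the student's alignment, and each added teacher doubles the guarantee. If $G\to\infty$ and $\log^2G/n\to c$, the value tends to $ae^{-c}$.

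**Theorem 4.2 (The exponent of TAID, informally).** *In least squares with $G>1$, the best guarantee of rule (1), over all schedules and all $n$, lies between $\frac12aG^{-2/3}$ and $11aG^{-2/3}$.*

The table compares the least-squares guarantees. Its third row, for integer $G$, follows from the proof of Theorem 4.1.

| Targets | Number of teachers | Fraction of alignment guaranteed |
|---|---|---|
| Direct distillation | $1$ | $2/G-1/G^2$ |
| TAID, best schedule | unlimited | $\Theta(G^{-2/3})$ |
| Fixed anchor, equal spacing | $G-1$ | $(G+1)/(2G)$ |
| Geometric interpolation | $n$ | at least $1-\log^2G/n$ |

**Theorem 4.3 (Softmax distillation, informally).** *For the KL loss, a fixed teacher and $z_0=y/G$ with $G\ge4$, the smallest final loss that $n$ teachers can guarantee is $\Theta(\min\{1,\log^2G/n\})$.*

Here the student can represent the teacher exactly, so the whole loss comes from optimization.

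The next two results let the schedule depend on smoothness bounds for the student. They assume that $f(\theta_0)=0$ and that these bounds grow polynomially with the weights. Let $J_0$ be the Jacobian of $f$ at $\theta_0$.

**Theorem 4.4 (Students of any capacity, informally).** *In least squares, for every teacher and every vector $v$, gradient descent on interpolated teachers reaches squared error at most $|J_0v-y|^2+\epsilon$. The number of steps is polynomial in $|v|$, $|y|$, $|W_0|$, $1/\epsilon$ and the smoothness constant.*

**Theorem 4.5 (Global convergence of TAID, informally).** *Suppose also that $J_0J_0^\top$ is nonsingular. With the KL loss, a linear schedule and long enough stages, TAID fits every teacher with positive probabilities to accuracy $\epsilon$. The number of steps is polynomial in $N$, $|W_0|$, $1/\epsilon$, the smoothness constant, $\|(J_0J_0^\top)^{-1}\|$ and the inverse of the smallest initial or teacher probability.*

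Theorem 4.5 is consistent with Theorem 4.2, where the student is chosen after the schedule. Proposition B.3 gives two-layer students that satisfy the hypotheses of Theorems 4.4 and 4.5 and on which direct distillation fails. Formal statements and proofs are in Appendices A and B.

## 5 Related works

**Intermediate teachers.** The analysis of Shing et al. (2025) builds on the self-distillation model of Mobahi et al. (2020). Shin et al. (2026) place TAID in a larger family of assistant distributions. Harutyunyan et al. (2023) and Panigrahi et al. (2025) explain the benefit of teacher checkpoints through supervision complexity and through sparse parity. We are not aware of an earlier minimax characterization over all sequences of targets. A cost of the form length$^2/n$ is familiar from finite-time thermodynamics (Salamon & Berry, 1983).

**Global convergence.** Lazy-training results need the teacher to lie where the Jacobian stays close to its initial value (Chizat et al., 2019; Oymak & Soltanolkotabi, 2019). Outside that regime, training can reach spurious stationary points even at large width (Boursier & Flammarion, 2024). Kawaguchi & Sun (2021) obtain convergence by modifying the optimizer, under a rank condition on the last hidden layer. Chen & Muñoz Ewald (2024) obtain straight output paths as long as the Jacobian keeps full rank. Theorem 4.5 needs full rank only at initialization, and Theorem 4.4 has no rank condition.

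**Ideas we use.** Safran & Shamir (2016) rescale the last layer to build monotone paths. The change of variables behind Theorem 4.4 turns growing targets into weight decay on the head. It is analogous to the equivalence of Li & Arora (2020) between weight decay and growing learning rates. Lyu et al. (2024) and Boursier et al. (2025) study small weight decay after an initial fit. The last phase in the proof of Theorem 4.5 uses the known fact that fitting a geometric mixture decreases a Rényi divergence (Minka, 2005; Guilmeau et al., 2022).

## 6 Conclusion

For least-squares distillation into smooth students with a linear head, we determined the best worst-case sequence of teachers. It interpolates logits, as TAID does, but with a fixed anchor and a geometric schedule. The same $\log^2G$ law holds in KL for aligned students.

The results have several limits.

- The gap $G$ measures logit scale, which is only one aspect of capacity.
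- The game allows control through targets alone. A learner who can edit the weights could simply rescale the head.
- The lower bounds use specially constructed students. They do not cover randomized rules or early stopping.
- Theorem 4.5 needs many steps between refreshes of the target, and its polynomial has large degree.
- All guarantees concern the training contexts, and we report no experiments.

## Appendix A: Worst-case analysis of intermediate teachers

### A.1 Analysis model

Assume $\dim\mathcal Z\ge4$ and $y\ne0$. A *curriculum* is a deterministic rule that chooses $\bar z_j\in\mathcal Z$ from $y,z_0,\dots,z_{j-1}$, with $\bar z_n=y$. The rule need not be continuous.

Stage $j$ runs gradient flow on $\ell(f(\theta),\bar z_j)$ to its limit. The worst case is an infimum of alignments, or a supremum of losses. It ranges over all smooth students with a linear head and $f(\theta_0)=z_0$ on which the $n$ flows converge.

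Consider a stage with loss $\mathcal L=\ell(\cdot,\bar z)$ that moves the output from $z$ to $z'$. Then
$$\mathcal L(z')\le\mathcal L(z),\qquad \langle\nabla\mathcal L(z'),z'\rangle=0. \tag{2}$$
The second quantity equals $\langle\nabla_W(\mathcal L\circ f),W\rangle$, which vanishes at the limit. We call a move that satisfies (2) *admissible*. The positive results of this appendix use nothing else about the optimizer. In least squares, (2) is equivalent to
$$|z'|^2=\langle z',\bar z\rangle\ \ge\ 2\langle z,\bar z\rangle-|z|^2. \tag{3}$$

### A.2 Formal theoretical statement

**Theorem A.1.** *Use least squares and let $G>1$. The maximum, over $n$-stage curricula, of the worst-case value of $\operatorname{al}(z_n)$ is*
$$a\,\bigl(1-(1-G^{-1/n})^2\bigr)^n.$$
*Geometric interpolation attains it. Every optimal curriculum has $\bar z_1=G^{1/n-1}y$.*

**Theorem A.2.** *Use least squares and let $G>1$. Every curriculum of the form (1) has worst-case final alignment at most $11aG^{-2/3}$, even if the $t_j$ are chosen adaptively. For some $n$ and some schedule, it is at least $\frac12aG^{-2/3}$.*

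**Theorem A.3.** *Use the KL loss and let $z_0=y/G$. There are $c,C>0$, depending only on $b$ and $y$, with the following property. For all $G\ge4$ and $n\ge1$, the infimum, over $n$-stage curricula, of the worst-case value of $\ell(z_n,y)$ lies between*
$$c\min\{1,\log^2G/n\}\quad\text{and}\quad C\min\{1,\log^2G/n\}.$$

### A.3 Proof

We first show that gradient flow can carry out two kinds of admissible moves.

- A *rest* has $\langle\nabla\mathcal L(z),z\rangle=0$ and $z'=z$.
- A *strict move* has $\langle\nabla\mathcal L(z),z\rangle\ne0$ and $\mathcal L(z')<\mathcal L(z)$, and either $z'\ne\bar z$ or $z'=0$.

**Lemma A.4 (Realization).** *Fix $z_0\neq0$, a finite sequence of targets, and outputs such that each move is a rest or a strict move. Some smooth student with two parameters and a linear head produces exactly these outputs.*

*Proof.* Delete the rests and renumber. Only the last output can be $0$. Put $\mathcal L_j=\ell(\cdot,\bar z_j)$, $\nu_0=0$ and $\nu_j=\nabla\mathcal L_j(z_j)$. If $z_j=\bar z_j=0$, take any nonzero $\nu_j$ instead. Then $\nu_j\ne0$ and $\nu_j\perp z_j$ for $j\ge1$.

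Let $\varepsilon_j$ be the sign of $-\langle\nabla\mathcal L_{j+1}(z_j),z_j\rangle$, or $1$ for the last index. Define a curve near each integer $j$ by
$$g(j+\xi)=(1+\varepsilon_j\xi)z_j+\xi^2\nu_j .$$
For $j\ge1$ there are two cases.

(a) If $z_j\ne0$, then up to third order in $(c-1,\xi)$,
$$\mathcal L_j(c\,g(j+\xi))=\mathcal L_j(z_j)+\xi^2|\nu_j|^2+\tfrac12(c-1+\varepsilon_j\xi)^2\langle z_j,F(z_j)z_j\rangle .$$
So $(c,\xi)=(1,0)$ is a nondegenerate local minimum.

(b) If $z_j=0$, this loss is a function of $c\xi^2$. Its derivative is positive when $c\xi^2>0$.

In both cases $\mathcal L_j\circ g$ has negative derivative just to the left of $j$. By the choice of $\varepsilon_{j-1}$, it also has negative derivative at $j-1$.

The map $z\mapsto\bigl(\mathcal L_j(z),(z-\bar z_j)/|z-\bar z_j|\bigr)$ is a diffeomorphism from $\mathcal Z\setminus\{\bar z_j\}$ onto the product of $(0,\infty)$ and a sphere. The sphere is connected, and $\mathcal L_j(z_j)<\mathcal L_j(z_{j-1})$. We can therefore join the local pieces into a smooth curve $g:\mathbb R\to\mathcal Z$ with $(\mathcal L_j\circ g)'<0$ on $[j-1,j)$.

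Take $f(W,\phi)=\kappa Wg(\phi)$, started at $(1/\kappa,0)$, and write $c=\kappa W$. The flow of stage $j$ is
$$\dot c=-\kappa^2\,\partial_c\mathcal L_j(cg(\phi)),\qquad \dot\phi=-\partial_\phi\mathcal L_j(cg(\phi)).$$
At $\kappa=0$, the solution from $(1,j-1)$ tends to $(1,j)$. For small $\kappa>0$, it therefore enters any prescribed neighborhood of $(1,j)$.

In case (a), prescribe a small component of a sublevel set that contains no other critical point. The flow stays there and converges exactly to $(1,j)$. In case (b), $|\xi|$ decreases and $c^2-\kappa^2\xi^2/2$ is conserved. So $c$ converges to a positive limit and $\xi\to0$. One small $\kappa$ works for all stages.

At $\phi=j$, both partial derivatives of $f$ are multiples of $z_j$. Each deleted rest thus starts at a critical point, and the flow does not move. ∎

This student is a single neuron $W\varsigma(x+\phi)$. To see this, use one input $x_i$ per coordinate, place the inputs far apart, and set $\varsigma(x_i+\phi)=\kappa g_i(\phi)$ on the range visited.

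Curricula are deterministic. So to bound their guarantees, we may let an adversary answer each target by a rest or a strict move, and build the student afterwards.

In the next two proofs we scale so that $|y|=1$, and write $P=\langle z,y\rangle$ and $Q=|z|^2$. Then $P_0=a/G$ and $Q_0=a/G^2$. By (3), the last stage gives $P_n=Q_n=\operatorname{al}(z_n)$.

**Proof of Theorem A.1.**

*The guarantee.* Put $s_0=1/G$, so that $Q_0=s_0P_0$. For increasing targets $s_jy$, (3) gives $Q_j=s_jP_j\ge2s_jP_{j-1}-Q_{j-1}$. Hence
$$P_j\ge(2-s_{j-1}/s_j)P_{j-1}. \tag{4}$$
Geometric interpolation yields $P_n\ge P_0(2-G^{-1/n})^n$, which is the stated value.

*The adversary.* Given $z$ with $P>0$ and a target $\bar z$, let $\gamma=\langle z,\bar z\rangle/Q$.

If $\gamma<1/2$, the move to $0$ is strict by (3). The adversary makes it and rests from then on, so the final alignment is $0$. If $\gamma=1$, the adversary rests, and we put $\beta=1$.

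Otherwise it picks $\beta\in(2-1/\gamma,\gamma)$ within a small $\delta$ of the left endpoint, and plays
$$z'=\beta z+w,\qquad w\perp z,\bar z,y,\qquad |w|^2=\beta(\gamma-\beta)Q .$$
Then $|z'|^2=\beta\gamma Q=\langle z',\bar z\rangle>(2\gamma-1)Q$. Also $z'\ne\bar z$, because $w\neq0$. So the move is strict.

Whenever $\gamma\ge1/2$, we thus have $P'=\beta P$ and $Q'=\beta\gamma Q$. Suppose that all $\gamma_j\ge1/2$. Then $P_n=Q_n$ forces $\prod_j\gamma_j=G$. Two applications of the AM–GM inequality give
$$\prod_j\Bigl(2-\frac1{\gamma_j}\Bigr)\le\Bigl(2-\frac1n\sum_j\frac1{\gamma_j}\Bigr)^n\le(2-G^{-1/n})^n. \tag{5}$$
All factors lie in $[0,2]$. So $P_n=P_0\prod_j\beta_j$ exceeds the stated value by at most $O(\delta)$.

Against increasing targets $s_jy$, this adversary has $\gamma_j=s_j/s_{j-1}$. Hence (4) is sharp for every such schedule.

*The first teacher.* Let $n\ge2$. The same argument applies from any state with $P>0$ and $m$ stages left. It bounds the guarantee by
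$$X_m(P,Q)=\bigl(2P^{1/m}-Q^{1/m}\bigr)_+^m.$$
Apply this after the adversary's first move and let $\delta\to0$. The equality case of (5) shows that an optimal curriculum has $\gamma_1=G^{1/n}$. In particular $\gamma_1>1$, so $|w|$ stays bounded away from $0$.

Suppose that $y$ has a nonzero component $y^\perp$ orthogonal to $\bar z_1$. A rotation in the plane of $w$ and $y^\perp$ fixes $\bar z_1$. It therefore preserves $Q'$ and the strictness of the move. A small rotation in the right direction lowers $P'$ by an amount bounded away from $0$ as $\delta\to0$.

Where it is positive, $X_{n-1}$ is strictly increasing in $P$. This contradicts optimality. So $\bar z_1$ is a multiple of $y$, and $\gamma_1=G^{1/n}$ identifies it. ∎

**Proof of Theorem A.2.** Put $r=y-z$. Suppose that $0<Q\le P$, as holds initially. An admissible move under (1) satisfies
$$Q'\ge Q+2t(P-Q),\qquad Q'\le P',\qquad |r'|\le|r|\le1. \tag{6}$$
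This is trivial for $t=0$. For $t>0$, the first inequality is (3). It gives $\langle z,z'\rangle\le Q'$, so $Q'=(1-t)\langle z,z'\rangle+tP'$ implies the second. The third follows from the triangle inequality and $|r|^2=1-2P+Q$. Thus $Q_0\le Q\le P\le1$ throughout.

*The adversary.* Put $\rho=|z|$. Define $\chi\in(0,\pi/2]$ by $P=\rho\sin\chi$, and put
$$x=\tan(\chi/2),\qquad I(z)=\sqrt\rho\,(x-\rho/3).$$
We show that the adversary can keep $I$ from growing. It rests if $t=0$ or $P=Q$.

Otherwise, identify a plane containing $z$ and $y$ with $\mathbb C$, so that $z=\rho$ and $y=ie^{-i\chi}$. Then $r=|r|ie^{-i\omega}$ with $0<\omega\le\chi$. Since $|r|\le1$,
$$\tan\frac\omega2=\frac{\sin\chi-\rho}{|r|+\cos\chi}\ge\frac{\sin\chi-\rho}{1+\cos\chi}\ge x-\rho. \tag{7}$$

Let $h=t|r|$ and $\rho'=(|\bar z|^2-h^2)^{1/2}$. Then $k=\rho'/\rho>1$. Define $\Delta\in(-\pi,\pi]$ by
$$\bar z=\rho+ihe^{-i\omega}=e^{-i\Delta}(\rho'+ih).$$
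The point $z'=\rho'e^{-i\Delta}$ is admissible, with unchanged loss. Multiply the last equation by $e^{i(\omega+\Delta)/2}$ and take imaginary parts. This gives $\rho\sin\frac{\omega+\Delta}2=\rho'\sin\frac{\omega-\Delta}2$, or
$$\tan\frac\Delta2=\frac{k-1}{k+1}\tan\frac\omega2 .$$
Hence $0<\Delta<\chi$, and the new angle is $\chi'=\chi-\Delta$. By (7),
$$x'\le x-\tan\frac\Delta2\le\frac{2x+(k-1)\rho}{k+1}.$$
Now use $k+1\ge2\sqrt k$ and $k^{3/2}-1\ge\frac32(k-1)$:
$$\sqrt{\rho'}\,x'\le\sqrt\rho\,x+\tfrac{k-1}2\rho^{3/2}\le\sqrt\rho\,x+\tfrac13\bigl(\rho'^{3/2}-\rho^{3/2}\bigr).$$
Thus $I(z')\le I(z)$. To make the move strict, slide $z'$ slightly toward $\bar z$ along the circle with diameter $[0,\bar z]$. This changes $I$ arbitrarily little.

Initially $I\le\sqrt{\rho_0}\sin\chi_0=a^{3/4}G^{-1/2}$. At the end $\rho=\sin\chi\le2x$, so $I\ge\rho^{3/2}/6$. The worst-case final alignment $\rho^2$ is therefore at most $6^{4/3}aG^{-2/3}<11aG^{-2/3}$.

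*The guarantee.* Use a small constant $t$ for $n-1=\lceil t^{-1}\log(1/Q_0)\rceil$ stages, and then $t_n=1$. Implied constants below depend only on $Q_0$.

Write $z'=\bar z+te$. By (2), $|e|\le|r|$ and $e\perp z'$, so $\langle z,e\rangle=O(t)$. The part of $y$ orthogonal to $z$ has squared norm $1-P^2/Q$. Hence
$$\langle e,y\rangle\ge-\tfrac12\bigl(|r|^2+1-P^2/Q\bigr)-O(t).$$
It follows that
$$Q'=Q+2t(P-Q)+O(t^2),\qquad P'\ge P+t\,\frac{P^2-Q^2}{2Q}-O(t^2).$$
So $\log(P^4/Q)$ drops by at most $O(t^2)$ per stage. For small $t$, we get $P_j^4/Q_j\ge\frac12a^3G^{-2}$ for all $j<n$.

If $P_j\ge2Q_j$ for all $j<n$, then (6) gives $Q_{n-1}\ge(1+2t)^{n-1}Q_0>1$, which is impossible. So $P_j<2Q_j$ for some $j<n$, and there $P_j^3\ge\frac14a^3G^{-2}$. Finally, by (6),
$$\operatorname{al}(z_n)=1-|r_n|^2\ge1-|r_j|^2\ge P_j\ge\tfrac12aG^{-2/3}.\qquad∎$$

**Proof of Theorem A.3.** Implied constants depend only on $b$ and $y$.

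*The guarantee.* Taking every target equal to $y$ gives loss at most $\ell(0,y)$. So we may assume that $\log^2G/n$ is below a small constant.

Use geometric interpolation. Put $\lambda=G^{1/n}-1=O(\log G/n)$ and $E_j=\ell(z_j,s_jy)/s_j^2$, so that $E_0=0$.

Consider a state $z=sy+d$ with loss $\ell=\ell(z,sy)$, and assume that $E=\ell/s^2$ is below a small constant. Local strong convexity gives $|d|^2=O(\ell)$, and hence $|d|=O(s)$. Expanding the second condition of (2), which also holds at $z_0$,
$$0=\langle\nabla A(z)-\nabla A(sy),sy+d\rangle=s\langle F(sy)y,d\rangle+2\ell+O(s\ell).$$
For $s'=(1+\lambda)s$, the three-point identity then gives
$$\begin{aligned}\ell(z,s'y)&=\ell+\ell(sy,s'y)-\langle\nabla A(s'y)-\nabla A(sy),d\rangle\\&=\bigl(1+2\lambda+O(\lambda s)\bigr)\ell+O(\lambda^2s^2).\end{aligned}$$
The next stage does not increase this loss. Therefore $E'\le(1+O(\lambda s))E+O(\lambda^2)$.

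Since $\sum_j\lambda s_{j-1}\le1$, we obtain $E_j=O(n\lambda^2)=O(\log^2G/n)$. This also maintains the smallness assumption, by induction.

*The adversary.* Choose $m\in(0,1]$ with $F\succeq mI$ on the ball $|z|\le4|y|$. Given $z\ne0$ and the stage loss $\mathcal L$, let $kz$ minimize $\mathcal L$ on the line $\mathbb Rz$. The adversary acts as follows.

- If $k\le0$, it moves to $0$ and stays there.
- If $k=1$, it rests.
- If $k>1$ and $|z|\le|y|/2$, it *turns*, as described below.
- Otherwise it moves to $kz$.

To turn, put $h=\min\{k-1,1\}$ and
$$\tilde z=(1+h)z+w,\qquad w\perp z,\ y,\ \nabla\mathcal L((1+h)z),\qquad |w|=\tfrac12mh|z|.$$
Smoothness and strong convexity give
$$\mathcal L(\tilde z)\le\mathcal L((1+h)z)+\tfrac12|w|^2<\mathcal L((1+h)z)+\tfrac m2h^2|z|^2\le\mathcal L(z)<\mathcal L(0).$$
So the minimizer of $\mathcal L$ on $\mathbb R\tilde z$ is $\tilde k\tilde z$ with $\tilde k>0$. The adversary moves there. This multiplies the alignment by
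$$\frac{(1+h)^2}{(1+h)^2+m^2h^2/4}\le1-\frac{m^2h^2}{17}.$$

If $h<1$, then $\nabla\mathcal L(kz)\perp\tilde z$, so $|\langle\nabla\mathcal L(\tilde z),\tilde z\rangle|\le|w||\tilde z|$. Strong convexity along the ray gives $\tilde k\le1+h/2$. Hence $|z'|\le e^{2h}|z|$.

If a move other than a rest would end at $\bar z\ne0$, use the minimizer on a slightly tilted line instead. All moves are then rests or strict. The effect on norm and alignment is arbitrarily small, and we ignore it. No move increases the alignment.

If $|z_n|\le|y|/2$, or some turn has $h=1$, then $|z_n-y|$ is at least a positive constant. Otherwise the norm rises from $|y|/G$ past $|y|/2$, and only turns increase it on the way. So $2\sum_jh_j\ge\log(G/2)\ge\frac12\log G$. The Cauchy–Schwarz inequality gives $\sum_jh_j^2\ge\log^2G/(16n)$. Therefore
$$\frac{|z_n-y|^2}{|y|^2}\ge1-\operatorname{al}(z_n)\ge1-\exp\Bigl(-\frac{m^2\log^2G}{272\,n}\Bigr).$$
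The bound $\ell(z,y)\ge\frac m2\min\{|z-y|,|y|\}^2$ completes the proof. ∎

## Appendix B: Polynomial-time guarantees

### B.1 Analysis model

We now use gradient descent with step size $\eta$, and assume $f(\theta_0)=0$. We also assume that there are $\Lambda\ge1$ and $D\ge0$ with the following property. For every $R\ge1$, on the ball $|\theta-\theta_0|\le R$, the Jacobian $J$ has norm at most $\Lambda R^D$ and is $\Lambda R^D$-Lipschitz. Feedforward networks of fixed depth satisfy this if the activation has a bounded, Lipschitz derivative.

The initial output is zero for a zero head or an antisymmetric initialization. Any pretrained network $g(\phi)$ can also be put in this form, at the cost of one scalar gate and a frozen copy. Take $b=g(\phi_0)$, $f=W(g(\phi)-g(\phi_0))$ and $W_0=1$.

### B.2 Formal theoretical statement

Below, $\epsilon\in(0,1]$ and $C$ depends only on $D$.

**Theorem B.1.** *Use least squares, and let $M\ge\max\{2,\Lambda,|W_0|,|y|,1/\epsilon\}$. There are a step size and a nondecreasing schedule $(s_j)$ in $(0,1]$ of length at most $M^C$, depending only on $M$ and $D$, with the following property. After one gradient step toward each target $s_jy$,*
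$$|f(\theta)-y|^2\le\min_{|v|\le M}|J_0v-y|^2+\epsilon .$$

**Theorem B.2.** *Use the KL loss, and suppose that $J_0J_0^\top\succeq\sigma^2I$ with $\sigma>0$. Let $\mu>0$ be the smallest probability of the initial student and the teacher, and let*
$$M\ge\max\{2,N,\Lambda,|W_0|,1/\sigma,1/\mu,1/\epsilon\}.$$
*Run (1) with $t_j=j/n$ and $K$ gradient steps per stage, and put $\tau=K\eta$. If $\tau\ge M^C$, $n\ge\tau^C$ and $\eta\le n^{-C}$, then $\ell(z_n,y)\le\epsilon$.*

For the comparison with direct distillation, take $b=0$ and two contexts $x\in\{1,2\}$ with one binary logit each:
$$z_x=\alpha\sum_iW_i\,\varsigma(\phi_ix),\qquad \varsigma(u)=\begin{cases}0&u\le-1,\\(u+1)^2/4&|u|\le1,\\u&u\ge1.\end{cases}$$
The width is arbitrary. Initially $W=0$, some $\phi_i$ lies in $(-1,1)$, and another is at least $1$.

We have $\varsigma(2u)<2\varsigma(u)$ on $(-1,1)$, with equality for $u\ge1$. So $J_0$ has full rank, and both theorems apply for every $\alpha>0$.

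**Proposition B.3.** *Let $y_1,y_2>0$ and $y_2\ne2y_1$, and let $\alpha$ be small enough. Under gradient flow on least squares, forward KL or reverse KL, the output $z$ stays bounded away from $y$ at all times. The same holds for TAID with any schedule if its target is refreshed continuously.*

### B.3 Proof

For the KL loss, $\langle v,F(z)v\rangle$ is a sum of variances under the softmax distributions. Moving from $z$ to $z'$ changes each probability by a factor of at most $e^{2|z'-z|_\infty}$. Hence
$$F(z')\preceq e^{2|z'-z|_\infty}F(z). \tag{8}$$
In particular, $F$ is $2$-Lipschitz. Both facts are trivial in least squares.

We write $\mathrm{poly}$ for a quantity bounded by $M^c$, where $c$ depends only on $D$ and is fixed before $C$.

**Lemma B.4 (One short stage).** *Fix $\theta$, and put $z=f(\theta)$, $r=y-z$, $J=J(\theta)$ and $\|w\|^2=\langle w,F(z)w\rangle$. Suppose that on the unit ball around $\theta$ the Jacobian is bounded by $L\ge1$ and is $L$-Lipschitz. Let $\theta'$ result from $K$ steps of size $\eta\le L^{-2}$ toward $\bar z=z+tr$, where $\tau=K\eta\ge1$. Put*
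$$X=1+\sqrt\tau|r|,\qquad\delta=C_0\,t\,\tau L^4X^2,$$
*with $C_0$ a large absolute constant. If $\delta\le1$, then for every $v$,*
$$|\theta'-\theta|\le t\bigl(|v|+\sqrt\tau\|r-Jv\|+\delta\bigr),\qquad \|f(\theta')-\bar z\|\le t\Bigl(\frac{|v|}{\sqrt\tau}+\|r-Jv\|+\delta\Bigr).$$

*Proof.* Put $S=F(z)^{1/2}J$ and $H=S^\top S$. Consider the linear iteration
$$\xi\mapsto\xi-\eta(H\xi-J^\top F(z)r),$$
started at $0$. Let $\pi(u)=(1-\eta u)^K$, $\psi(u)=(1-\pi(u))/u$ and $w=F(z)^{1/2}(r-Jv)$. After $K$ steps,
$$\xi=(I-\pi(H))v+\psi(H)S^\top w,\qquad F(z)^{1/2}(r-J\xi)=S\pi(H)v+\pi(SS^\top)w .$$
On $[0,1/\eta]$ we have $0\le\pi\le1$, $\sqrt u\,\psi(u)\le\sqrt\tau$ and $\sqrt u\,\pi(u)\le1/\sqrt\tau$. This proves both bounds, without $\delta$, for the linear model. With $v=0$, it also shows that every linear iterate has norm at most $X-1$.

Write the true iterates as $\theta+t\zeta$. Note that $tX\le1$. For $|\zeta|\le X$, both $f(\theta+t\zeta)$ and $\bar z$ lie within $tLX$ of $z$. Since $J$ and $F$ are Lipschitz, the true gradient is
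$$t(H\zeta-J^\top F(z)r)+O(t^2L^3X^2).$$
Also $\|I-\eta H\|\le1$. By induction, $\zeta$ stays within $O(t\tau L^3X^2)\le\delta/(2L)$ of the linear iterate, so $|\zeta|\le X$ throughout. The output then differs from $z+tJ\xi$ by at most $t\delta$. ∎

**Proof of Theorem B.1.** Let $v$ attain the minimum, and put $\Delta=|J_0v-y|\le M$.

First hold the target at $s_*y$ for time $\tau=144M^6$. Choose $s_*=1/\mathrm{poly}$ so that Lemma B.4, with $t=s_*$, has $\delta\le1/(12M^2)$. Afterwards $|\theta-\theta_0|\le1$, and
$$|f(\theta)/s_*-y|^2\le\Bigl(\Delta+\frac1{6M^2}\Bigr)^2\le\Delta^2+\frac\epsilon2 .$$

Then multiply $s$ by $1+\eta\lambda$ after every step, until $s=1$. Let $\lambda_*=s_*^2/(2M(M+1)^2)$, and choose $\lambda\in[\lambda_*/2,\lambda_*]$ so that $1$ is reached exactly. Put $U=W/s$ and
$$E(U,\phi)=\tfrac12|f(U,\phi)-y|^2+\tfrac\lambda2|U|^2 .$$
At the start of this phase, $2E\le\Delta^2+\epsilon$. Because the head is linear, a gradient step followed by the update of $s$ is exactly
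$$U'=U-\frac{\eta}{1+\eta\lambda}\nabla_UE,\qquad \phi'=\phi-\eta s^2\,\nabla_\phi E .$$

This is gradient descent on one fixed function, with block step sizes at most $\eta$. Suppose that $\nabla E$ is $1/\eta$-Lipschitz along the steps. Then a step of length $d$ lowers $E$ by at least $d^2/(2\eta)$.

The phase lasts for time at most $2\lambda^{-1}\log(1/s_*)=\mathrm{poly}$. By the Cauchy–Schwarz inequality, the total displacement of $(U,\phi)$ is $\mathrm{poly}$, independently of $\eta$. On a ball of that radius plus one, $\nabla E$ has norm and Lipschitz constant $\mathrm{poly}$. So some $\eta=1/\mathrm{poly}$ justifies every step, by induction.

At the end $U=W$, and $|f(\theta)-y|^2\le2E\le\Delta^2+\epsilon$. ∎

**Proof of Theorem B.2.** We have $|y|_\infty\le2\log(1/\mu)$. The vocabulary has at most $1/\mu$ tokens, so $|y|=\mathrm{poly}$. For $s\in[0,1]$, all probabilities at $sy$ are at least $\mu$, so $F(sy)\succeq\mu I$. Write $\|w\|_s^2=\langle w,F(sy)w\rangle$. Define
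$$s_j=1-\prod_{i\le j}(1-t_i),\qquad u_j=\frac{z_j}{s_j}-y,\qquad r_j=y-z_j,\qquad \lambda_j=\frac{t_j}{s_j},$$
with $s_0=0$ and $u_0=0$. By (1),
$$u_j=(1-\lambda_j)u_{j-1}+\lambda_j\,\frac{z_j-\bar z_j}{t_j}. \tag{9}$$

Let $\epsilon'=\mu\epsilon/(100(|y|+1))$, and let $j_2$ be the first index with $1-s_j\le\epsilon'$. Since $1-s_j\le e^{-j^2/(2n)}$, we have $t_j\le\mathrm{poly}/\sqrt n\le1/2$ for $j\le j_2$. We claim that for these $j$,
$$|u_j|\le\epsilon',\qquad|\theta_j-\theta_0|\le\tau. \tag{10}$$

Assume (10) before stage $j$. For large $C$, Lemma B.4 applies with $L=\Lambda(\tau+1)^D$ and $\delta\le1/\tau$. By (8), its norm agrees with $\|\cdot\|_{s_{j-1}}$ within a factor $e^{1/4}$. So for every $v$,
$$\max\bigl\{|\theta_j-\theta_{j-1}|,\ \sqrt\tau\|z_j-\bar z_j\|_{s_{j-1}}\bigr\}\le t_j\bigl(1+2|v|+2\sqrt\tau\|r_{j-1}-J(\theta_{j-1})v\|_{s_{j-1}}\bigr). \tag{11}$$

*Phase 1: using the rank.* Put
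$$\varrho=\min\{1,\sigma/(2\Lambda)\},\qquad C_1=1+4(|y|+1)/\sigma,\qquad s_*=\varrho/(4C_1).$$
Let $j_1\le j_2$ be the first index with $s_j\ge s_*$. Within distance $\varrho$ of $\theta_0$, we have $JJ^\top\succeq\sigma^2I/4$. There we can solve $Jv=r_{j-1}$ with $|v|\le2(|y|+1)/\sigma$. The right side of (11) is then at most $C_1t_j$.

For $j\le j_1$,
$$\sum_{i\le j}t_i\le-\log(1-s_{j-1})+t_j\le2s_*+t_j\le\varrho/C_1.$$
By induction, $|\theta_j-\theta_0|\le\varrho$. By (9), $|u_j|\le C_1/\sqrt{\mu\tau}$. This proves (10) up to $j_1$.

*Phase 2: using the head.* For $j_1<j\le j_2$, take
$$v=\frac{1-s_{j-1}}{s_{j-1}}\,(W_{j-1},0).$$
Linearity of the head gives $r_{j-1}-J(\theta_{j-1})v=-u_{j-1}$. Put
$$E_j=1+\frac{|W_0|+|\theta_j-\theta_0|}{s_j}+\sqrt\tau\|u_j\|_{s_j}.$$
Then $E_{j_1}=\mathrm{poly}$, and the right side of (11) is at most $2t_jE_{j-1}$. With (8) and (9), this yields
$$E_j\le e^{(s_j-s_{j-1})|y|_\infty}(1+4\lambda_j)E_{j-1}.$$
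The odds $o_j=s_j/(1-s_j)$ satisfy $o_{j-1}/o_j=1-\lambda_j$. Hence $1+4\lambda_j\le(o_j/o_{j-1})^4$, and the product telescopes. Since $o_{j_1}\ge s_*$ and $o_{j_2}\le2/\epsilon'$,
$$E_j\le\mu^{-2}\Bigl(\frac2{\epsilon's_*}\Bigr)^4E_{j_1}=\mathrm{poly}.$$
This bound does not depend on $\tau$, so (10) holds for large $C$. In particular, $|r_{j_2}|\le\mu\epsilon/100$.

*Phase 3: finishing the schedule.* With $r=y-z$, define
$$\mathcal R_t(z)=\iint_{\beta,\beta'\ge0,\ \beta+\beta'\le1}\bigl\langle r,F(z+(\beta t+\beta')r)\,r\bigr\rangle\,d\beta\,d\beta' .$$
Integration gives $\mathcal R_1(z)=\ell(z,y)$ and, for $0<t<1$,
$$t(1-t)\mathcal R_t(z)=tA(y)+(1-t)A(z)-A(z+tr).$$
Let $\bar z=z+tr$. Bounding $A$ below by its tangent at $\bar z$ shows that
$$t\bigl(\mathcal R_t(z')-\mathcal R_t(z)\bigr)\le\ell(z',\bar z)-\ell(z,\bar z).$$
So a stage that does not increase its own loss does not increase $\mathcal R_t$. For $|r|\le1$, (8) also gives
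$$\tfrac12e^{-2}\mu|r|^2\le\mathcal R_t(z)\le\tfrac12|r|^2,\qquad \mathcal R_{t+1/n}(z)\le e^{2/n}\mathcal R_t(z). \tag{12}$$

We show by induction that $|r_j|\le e^2|r_{j_2}|/\sqrt\mu$ for $j\ge j_2$. This bound is less than $\epsilon\sqrt\mu/9$. Assume it before stage $j$. Then every stage so far in this phase starts with loss at most $1/2$.

We have $|\nabla_z\ell|\le\sqrt{2N}$. So on the ball $|\theta-\theta_0|\le n^2+1$, for large $C$, the gradient of each stage loss has norm and Lipschitz constant at most $1/\eta$. By the descent lemma and the Cauchy–Schwarz inequality, each stage does not increase its loss and moves at most $\sqrt\tau$. Since $\tau+n\sqrt\tau\le n^2$, the iterates never leave that ball.

On the unit ball around $\bar z_j$ we have $F\succeq e^{-4}\mu I$. Together with $\ell(z_j,\bar z_j)\le|r_{j-1}|^2/2$ and convexity, this gives $|z_j-\bar z_j|\le e^2/9$. Hence $|r_j|\le1$.

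Now (12) gives $\mathcal R_{t_j}(z_j)\le e^2|r_{j_2}|^2/2$, and then the claimed bound on $|r_j|$. Finally, $\ell(z_n,y)\le|r_n|^2/2\le\epsilon$. ∎

**Proof of Proposition B.3.** Each flow has the form $\dot\theta=\rho_1\nabla z_1+\rho_2\nabla z_2$. With $S$ the logistic function, the four residuals $\rho_x$ are
$$y_x-z_x,\qquad S(y_x)-S(z_x),\qquad S'(z_x)(y_x-z_x),\qquad S(z_x+t(y_x-z_x))-S(z_x).$$
Put $\zeta=\min\{y_1,y_2\}/2$. Whenever $|z|_\infty\le\zeta$, we have $\min_x\rho_x\ge c\max_x\rho_x\ge0$, where $c>0$ depends only on $y$.

Neurons that start with $\phi_i\le-1$ never move, so we discard them. Define a clock by $\omega(0)=0$ and $\dot\omega=\alpha(\rho_1+2\rho_2)$. Until $|z|_\infty$ first reaches $\zeta$,
$$\tfrac c3\varsigma(\phi_i)\dot\omega\le\dot W_i\le(1+|\phi_i|)\dot\omega,\qquad \tfrac c3W_i\varsigma'(\phi_i)\dot\omega\le\dot\phi_i\le W_i\dot\omega .$$
The lower bounds give a clock value $\omega_1$, independent of $\alpha$, at which all $\phi_i\ge2$. The upper bounds keep the weights bounded until then, independently of $\alpha$. So for small $\alpha$, we have $|z|_\infty<\zeta$ up to and including the time when the clock reaches $\omega_1$. If it never does, this holds forever.

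Afterwards, as long as all $\phi_i\ge1$, we have $\dot W_i=\phi_i\dot\omega$ and $\dot\phi_i=W_i\dot\omega$. The state is then a function of $\omega$, and each $\phi_i$ increases with $\omega$ for $\omega\ge\omega_1$.

Near $\omega_1$ we have $|z|_\infty<\zeta$, and hence $\dot\omega\ge0$. So the clock never falls below $\omega_1$, and all $\phi_i$ stay at least $2$.

Thus $z$ always lies in $\{|z|_\infty\le\zeta\}\cup\{z_2=2z_1\}$. This closed set does not contain $y$. ∎
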